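\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\LARGE Rademacher Theorem along Selections\\[3pt] of Set-Valued Maps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We ask along which selections a Lipschitz set-valued map is almost everywhere differentiable, in the sense that its graphical derivative is a convex process. If the values are convex bodies of class $C^s$, $1<s<\infty$, this holds along every selection in $W^{1/s,1}_{\rm loc}$. For $s\ge2$ and target dimension at least two we prove an exact converse. Given a measurable field of directions $p(x)$, all Lipschitz maps with positively curved $C^s$ values are almost everywhere differentiable at the maximizer of $\langle p(x),\cdot\rangle$ if and only if the parameter space is covered, up to a null set, by countably many measurable sets on which $p$ has finite $W^{1/s,1}$ seminorm. In the same range, the H\"older threshold for selections is $1/s$, and the endpoint fails.

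\section{Introduction}

Daniilidis and Quincampoix \cite{DQ} call a set-valued map $F:\R^d\rightrightarrows\R^\ell$ \emph{differentiable} at a point of its graph if the contingent cone to the graph at this point is convex. They prove two versions of Rademacher theorem. Simplices with Lipschitz vertices give maps that are differentiable at $(x,y)$ for \emph{a.e.}\ $x$ and all $y\in F(x)$. For strictly convex bodies, differentiability is obtained for \emph{a.e.}\ $x$ and \emph{a.e.}\ $y\in\partial F(x)$, provided $F$ is \emph{isotropically Lipschitz}. This means that the faces
\[
Y(x,p):=\operatorname{argmax}\,\{\langle p,y\rangle:\ y\in F(x)\}
\]
are Lipschitz in $x$ for the Hausdorff distance, uniformly in $p$.

In control and optimization, a graphical derivative is usually evaluated along a trajectory or a family of solutions (see \cite{AF} \emph{e.g.}), that is, at a single point $g(x)$ of each value. A statement about almost all boundary points gives no information there. This leads to the following question:
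\begin{center}
\emph{For which selections $g$ must $F$ be differentiable at $(x,g(x))$ for a.e.\ $x$?}
\end{center}
For isotropically Lipschitz maps with convex compact values, every selection will do (Proposition~\ref{iso}). For maps that are only Lipschitz, the answer is a trade-off between the smoothness of the values and the roughness of the selection. Convex bodies of class $C^s$, $s>1$, allow any selection with $1/s$ derivatives in $L^1$, even a nowhere differentiable one (Theorem~\ref{pos}). For $s\geq2$ and $\ell\ge2$, and for each measurable field of directions $p$, we determine up to a null set the parameters $x$ at which differentiability at $Y(x,p(x))$ is guaranteed for positively curved $C^s$ values (Theorem~\ref{main}). As a by-product, the conclusion of Proposition~\ref{iso} fails for some Lipschitz map whose faces are H\"older of every exponent less than $1$. For differentiability at \emph{all} points of almost every value, the isotropic assumption therefore cannot be dropped (compare \cite[Remark~5.6]{DQ}).

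Let us describe the closest earlier work. Alberti and Marchese \cite{AM} determine the directions in which all Lipschitz functions are differentiable almost everywhere with respect to a given measure, and the converse of Rademacher theorem is established in \cite{DR}. These results concern arbitrary Lipschitz functions, so they do not detect the gain produced by smoothness in one group of variables. The exponent $1/s$ is that of Young integration. Indeed, for $d=1$, uniform $C^s$ bounds and H\"older exponent greater than $1/s$, our Proposition~\ref{scalar+} can be derived from the estimate for the nonlinear Young integral of \cite{CG} (see \cite[Theorem~2.7]{Ga}). We use a martingale argument, which works for all $d$ and reaches the critical class. In the converse, summing with alternating signs over shrinking neighborhoods is a classical device (see \cite{Z}, \cite{AM}), and the link with the failure of closability of derivatives is in the spirit of \cite{ABM}. The main new step is Lemma~\ref{fields}.

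Section~\ref{s2} contains the definitions. In Section~\ref{s3} we reduce the problem to real-valued functions and treat the isotropic case. The positive result is proved in Section~\ref{s4} and its converse in Section~\ref{s5}.

\section{Preliminaries}\label{s2}

We write $B_r(x)$ for closed balls and $|E|$ for the Lebesgue measure of $E\subset\R^d$. Dyadic cubes are half-open, $r_Q$ is the side of $Q$, and $Q_j(x)$ is the dyadic cube of side $2^{-j}$ (of generation $j$) that contains $x$. The constants $C,c>0$ may change from line to line.

If $s=k+\beta$ with $k$ an integer and $0<\beta<1$, then $C^s$ means $C^{k,\beta}$. For $1<s<\infty$, the usual $C^s$ norm $\|\cdot\|_s$ on $\R^m$ or on a sphere satisfies the interpolation inequality (see \cite[Section~3.2]{K} \emph{e.g.})
\begin{equation}\label{interp}
\|\nabla\phi\|_\infty\le C\,\|\phi\|_\infty^{1-1/s}\,\|\phi\|_s^{1/s}.
\end{equation}
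For a function on $\R^d\times\R^m$ we set $[f]_s:=\sup_x\|f(x,\cdot)\|_s$. The statements $[f]_\infty<\infty$ and $[f_n]_\infty\to0$ mean that the corresponding statements hold for every integer $s\ge2$.

A \emph{convex body} is a convex compact set with nonempty interior. It is of class $C^s$ if its boundary is a $C^s$ hypersurface, and of class $C^s_+$ ($s\ge2$) if moreover its Gauss curvature is positive. Our assumptions on the values of a map never include bounds that are uniform in $x$. The support function and, when $0\in\operatorname{int}F(x)$, the gauge and the radial point are
\[
\sigma(x,p):=\max_{y\in F(x)}\langle p,y\rangle,\quad
\gamma(x,y):=\inf\{t>0:\,y\in tF(x)\},\quad
Z(x,p):=\frac{p}{\gamma(x,p)} .
\]
Away from the origin, the gauge of a $C^s$ body and the support function of a $C^s_+$ body are of class $C^s$. In the latter case $Y(x,p)$ is the single point $\nabla_p\sigma(x,p)$. Conversely, if $s\ge2$ and $h\in C^s(S^{\ell-1})$ is close enough to $1$ in $C^2$, then its positively homogeneous extension is the support function of a $C^s_+$ body and the gauge of the polar body, which is also $C^s_+$. These standard facts follow from the inverse function theorem (see \cite[Section~2.5]{Sch}).

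The graphical derivative $DF(\bar x,\bar y)$ is the map whose graph is the contingent cone to $\gph F$ at $(\bar x,\bar y)$. If $F$ is locally Lipschitz for the Hausdorff distance, then \cite[Lemma~3.2]{DQ}
\begin{equation}\label{DF}
(u,v)\in\gph DF(\bar x,\bar y)\iff\liminf_{t\searrow0}\ \tfrac1t\dist\bigl(\bar y+tv,F(\bar x+tu)\bigr)=0 .
\end{equation}

The roughness of a selection will be measured as follows.

\begin{definition}[regular part]
Let $g:\R^d\to\R^m$ be measurable and $0<\alpha<1$. A measurable set $E\subset\R^d$ is \emph{$\alpha$-regular} for $g$ if
\[
I_\alpha(g;E):=\int_E\int_E\frac{|g(x)-g(x')|}{|x-x'|^{d+\alpha}}\,dx\,dx'<\infty .
\]
It is \emph{$0$-regular} if it is $\alpha$-regular for some $\alpha\in(0,1)$. For $0\le\alpha<1$, we denote by $R_\alpha(g)$ the essential union of the $\alpha$-regular sets: a countable union of such sets that contains each of them up to a null set. We set $1/\infty=0$.
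\end{definition}

Since $I_\alpha$ is the $W^{\alpha,1}$ seminorm, $R_\alpha(g)$ has full measure when $g\in W^{\alpha,1}_{\rm loc}$. A bounded measurable set on which $g$ is H\"older with exponent greater than $\alpha$ is $\alpha$-regular. Intersecting bounded regular sets for the components $g^i$ shows that, up to a null set,
\begin{equation}\label{comp}
R_\alpha(g)=R_\alpha(g^1)\cap\dots\cap R_\alpha(g^m).
\end{equation}

\section{Graphical derivative at boundary points}\label{s3}

Let $\varphi$ be a real function, Lipschitz near $\bar x$, and let $\nu\in\R^\ell\setminus\{0\}$. Set
\[
\varphi^+(u):=\limsup_{t\searrow0}\frac{\varphi(\bar x+tu)-\varphi(\bar x)}t,\qquad
\mathcal C(\varphi,\nu):=\{(u,v):\ \langle\nu,v\rangle\le\varphi^+(u)\}.
\]
If $\varphi$ is differentiable at $\bar x$, this cone is a half-space. We say that $\varphi$ \emph{oscillates} at $\bar x$ if there are vectors $a\ne a'$ and two sequences of values $t\searrow0$ along which the above quotients converge, for every $u$, to $\langle a,u\rangle$ and to $\langle a',u\rangle$ respectively. In that case \emph{the cone is not convex}. Indeed, $u=a-a'$ satisfies $\varphi^+(u)+\varphi^+(-u)\ge|u|^2$. The cone thus contains points $(u,v)$ and $(-u,v')$ with $\langle\nu,v+v'\rangle>0$, and it does not contain their sum.

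\begin{lemma}[reduction to real functions]\label{red}
Let $F:\R^d\rightrightarrows\R^\ell$ be locally Lipschitz.

\noindent{\rm(i).} If the values are $C^1$ convex bodies, $0\in\operatorname{int}F(\bar x)$ and $\bar y\in\partial F(\bar x)$, then
\[
\gph DF(\bar x,\bar y)=\mathcal C\bigl(-\gamma(\cdot,\bar y),\nabla_y\gamma(\bar x,\bar y)\bigr).
\]
{\rm(ii).} If the values are $C^2_+$ convex bodies, then for a.e.\ $\bar x$ and all $\bar p\in S^{\ell-1}$,
\[
\gph DF\bigl(\bar x,Y(\bar x,\bar p)\bigr)=\mathcal C\bigl(\sigma(\cdot,\bar p),\bar p\bigr).
\]
\end{lemma}

\noindent\textbf{Proof.} (i). For $x$ near $\bar x$, the set $F(x)$ lies between two fixed balls centered at $0$. Hence $\gamma$ is locally Lipschitz and $\dist(y,F(x))$ is comparable to $(\gamma(x,y)-1)_+$. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients, so $\nabla_y\gamma$ is continuous at $(\bar x,\bar y)$. Therefore
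\[
\gamma(\bar x+tu,\bar y+tv)=\gamma(\bar x+tu,\bar y)+t\langle\nabla_y\gamma(\bar x,\bar y),v\rangle+o(t),
\]
and \eqref{DF} gives the formula.

(ii). The map $x\mapsto\sigma(x,\cdot)$ is Borel with values in the separable space $C^2(S^{\ell-1})$. By Lusin theorem, \emph{a.e.}\ $\bar x$ is a density point of a compact set $K$ on which this map is continuous. Fix such an $\bar x$ and $(u,v)$, and choose $x_t\in K$ with $x_t=\bar x+tu+o(t)$. The functions
\[
\delta_t(q):=\sigma(x_t,q)-\sigma(\bar x,q)-t\langle q,v\rangle,\qquad q\in S^{\ell-1},
\]
are $O(t)$ uniformly and tend to $0$ in $C^2$. By \eqref{interp}, their Lipschitz constants $L_t$ are $o(\sqrt t)$. The body $F(\bar x)$ contains a ball tangent to its boundary at $\bar y=Y(\bar x,\bar p)$, so $\sigma(\bar x,q)-\langle q,\bar y\rangle\ge c|q-\bar p|^2$, with equality at $q=\bar p$. It follows that
\[
-\delta_t(\bar p)\le\max_{|q|=1}\bigl\{\langle q,\bar y+tv\rangle-\sigma(x_t,q)\bigr\}\le-\delta_t(\bar p)+\frac{L_t^2}{4c}.
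\]
The positive part of this maximum is $\dist(\bar y+tv,F(x_t))$. Replacing $x_t$ by $\bar x+tu$ changes this distance and $\delta_t(\bar p)$ by $o(t)$, and we conclude by \eqref{DF}.\hfill$\Box$

\medskip

Under the isotropic assumption, the choice of the selection plays no role.

\begin{proposition}[isotropic case]\label{iso}
Let $F$ be locally isotropically Lipschitz with nonempty convex compact values. Then for a.e.\ $\bar x$, the map $F$ is differentiable at $(\bar x,\bar y)$ for all $\bar y\in F(\bar x)$.
\end{proposition}

\noindent\textbf{Proof.} We work on a ball where the isotropic constant is $k$. Since $Y(x,p)=\{\nabla_p\sigma(x,p)\}$ for \emph{a.e.}\ $p$, the function $\sigma(x,\cdot)-\sigma(x',\cdot)$ is $k|x-x'|$-Lipschitz. In particular, $F$ is Lipschitz. For \emph{a.e.}\ $\bar x$, the function $\sigma(\cdot,p)$ is differentiable at $\bar x$ for all $p$ in a countable dense subset of $S^{\ell-1}$. The difference quotients are $k$-Lipschitz in $p$, so there is a continuous $a:S^{\ell-1}\to\R^d$ such that
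\[
\sigma(\bar x+h,p)=\sigma(\bar x,p)+\langle a(p),h\rangle+o(|h|),\quad\text{uniformly in }p\in S^{\ell-1}.
\]
Set $\psi(p):=\sigma(\bar x,p)-\langle p,\bar y\rangle\ge0$. Then
\[
\tfrac1t\dist\bigl(\bar y+tv,F(\bar x+tu)\bigr)=\max_{|p|=1}\bigl(\langle p,v\rangle-\langle a(p),u\rangle-\psi(p)/t\bigr)_++o(1).
\]
By compactness and \eqref{DF}, $(u,v)\in\gph DF(\bar x,\bar y)$ if and only if $\langle p,v\rangle\le\langle a(p),u\rangle$ whenever $\psi(p)=0$. These inequalities define a convex cone.\hfill$\Box$

\section{Differentiability along rough selections}\label{s4}

We first prove the real-valued statement. The derivative in it is taken in the first variable only, the second being frozen at $g(x)$.

\begin{proposition}[partial derivatives on a rough graph]\label{scalar+}
Let $1<s\le\infty$ and let $U\subset\R^d$, $V\subset\R^m$ be open. Let $f:U\times V\to\R$ be locally Lipschitz, with $f(x,\cdot)$ of class $C^s$ for every $x$, and let $g:\R^d\to\R^m$ be measurable. Then $f(\cdot,g(x))$ is differentiable at $x$ for a.e.\ $x\in R_{1/s}(g)$ such that $(x,g(x))\in U\times V$.
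\end{proposition}

\noindent\textbf{Proof.} It suffices to treat $s<\infty$; set $\alpha=1/s$. Using cut-off functions, we may assume that $f$ is Lipschitz with compact support in $\R^d\times\R^m$. By countable decomposition, it is enough to consider $x$ in a compact $\alpha$-regular set $K$, contained in a unit dyadic cube, on which $|g(x)|$ and the Borel function $\|f(x,\cdot)\|_s$ are bounded.

For $x\notin K$, replace $f(x,y)$ by the Whitney extension $\sum_i\theta_i(x)f(x_i,y)$, where $(\theta_i)$ is a Whitney partition of unity and $x_i\in K$ is a point nearest to the $i$-th Whitney cube. This multiplies the Lipschitz constant in $x$ by at most a dimensional factor \cite[Chapter~VI, \S2]{St}, and now $[f]_s<\infty$. A Lipschitz function that vanishes on $K$ has zero derivative at the density points of $K$, so the conclusion is unaffected.

For a dyadic cube $Q$, let $c_Q$ be the mean of $g$ over $Q\cap K$ (zero if this set is null) and set
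\[
G_Q(y):=\frac1{|Q|}\int_Q\nabla_xf(x,y)\,dx .
\]
The $i$-th component of $G_Q$ is the average of $(f(x+r_Qe_i,y)-f(x,y))/r_Q$ over a face of $Q$. Applying \eqref{interp} to these quotients gives
\begin{equation}\label{GQ}
|G_Q(y)|\le C,\qquad|G_Q(y)-G_Q(y')|\le C\,r_Q^{-\alpha}|y-y'| .
\end{equation}

\textit{Claim.} The sequence $m_j(x):=G_{Q_j(x)}(c_{Q_j(x)})$ converges for \emph{a.e.}\ $x\in K$.

\smallskip\noindent Almost every $x\in K$ is a density point of $K$ such that
\begin{equation}\label{fin}
\int_K\frac{|g(x')-g(x)|}{|x'-x|^{d+\alpha}}\,dx'<\infty .
\end{equation}
Fix such a point and write $Q_j=Q_j(x)$. We have $|Q_j\cap K|\ge|Q_j|/2$ for large $j$, and $\sum_{j:\,x'\in Q_j}2^{j(d+\alpha)}\le C|x'-x|^{-d-\alpha}$. Hence $\sum_j2^{j\alpha}|c_{Q_j}-g(x)|<\infty$. As functions of $x$,
\[
D_j:=G_{Q_{j+1}}(c_{Q_j})-G_{Q_j}(c_{Q_j})
\]
are uniformly bounded dyadic martingale differences. By \eqref{GQ},
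\[
\sum_j|m_{j+1}-m_j-D_j|\le C\sum_j2^{j\alpha}|c_{Q_{j+1}}-c_{Q_j}|<\infty\quad\text{\emph{a.e.} on }K.
\]
Since $(m_j)$ is bounded, the partial sums of $\sum D_j$ are bounded at \emph{a.e.}\ point of $K$. A martingale with uniformly bounded increments converges almost surely on the set where it is bounded \cite[Theorem~4.3.1]{Du}. The claim follows.

\smallskip

Let $w$ be the limit. By the theorems of Egorov and Lusin, \emph{a.e.}\ $\bar x\in K$ satisfies \eqref{fin} and is a density point of a compact set $K'\subset K$ on which $w$ is continuous and $m_j\to w$ uniformly. Fix such an $\bar x$ and $\varepsilon>0$. For small $r$, consider the dyadic cubes $Q$ that meet $B_r(\bar x)$ and satisfy $\varepsilon r/2<r_Q\le\varepsilon r$. All of them satisfy $|Q\cap K'|\ge|Q|/2$ once $r$ is small enough. Thus $G_Q(c_Q)\to w(\bar x)$ and, by \eqref{fin}, $|c_Q-g(\bar x)|=o(r^\alpha)$, uniformly over these cubes. By \eqref{GQ},
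\begin{equation}\label{av}
\max_Q|G_Q(g(\bar x))-w(\bar x)|\longrightarrow0\qquad(r\to0).
\end{equation}
The functions $\varphi_r(u):=\bigl(f(\bar x+ru,g(\bar x))-f(\bar x,g(\bar x))\bigr)/r$ are uniformly Lipschitz and vanish at $0$. Let $\psi$ be smooth and supported in the unit ball. Approximating $\psi$ by a constant on each rescaled cube, we deduce from \eqref{av} that
\[
\limsup_{r\to0}\Bigl|\int\psi\,(\nabla\varphi_r-w(\bar x))\Bigr|\le C_\psi\,\varepsilon .
\]
As $\varepsilon$ is arbitrary, $\langle w(\bar x),\cdot\rangle$ is the only uniform cluster point of $\varphi_r$ on the unit ball. By the Arzel\`a--Ascoli theorem, $\varphi_r$ converges uniformly to it.\hfill$\Box$

\begin{theorem}[Rademacher theorem along a selection]\label{pos}
Let $1<s\le\infty$, let $F:\R^d\rightrightarrows\R^\ell$ be a locally Lipschitz map whose values are $C^s$ convex bodies, and let $g$ be a measurable selection of $F$. Then $F$ is differentiable at $(x,g(x))$ for a.e.\ $x\in R_{1/s}(g)$. In particular, if $s<\infty$, this holds for a.e.\ $x\in\R^d$ when $g\in W^{1/s,1}_{\rm loc}$, for instance when $g$ is locally H\"older with exponent greater than $1/s$.
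\end{theorem}

\noindent\textbf{Proof.} If $g(x)\in\operatorname{int}F(x)$, then $(x,g(x))$ is interior to the graph and the contingent cone is the whole space. For the other points, cover $\R^d$ by countably many open balls $U$ on each of which the values contain a common ball. After a translation, this ball is centered at $0$. Proposition~\ref{scalar+}, applied to $\gamma$ on $U\times(\R^\ell\setminus\{0\})$, and Lemma~\ref{red}(i) show that $\gph DF(x,g(x))$ is a half-space for \emph{a.e.}\ $x\in R_{1/s}(g)$ with $g(x)\in\partial F(x)$.\hfill$\Box$

\section{A converse Rademacher theorem}\label{s5}

Outside the regular part, we shall find functions that are small in $C^s$ but whose $x$-derivatives along the graph do not tend weakly to zero. We need an auxiliary result.

\begin{lemma}\label{div}
For every $\kappa>0$ there is $c=c(d,\kappa)>0$ with the following property. If $B\subset\R^d$ is a ball and $\rho:B\to[-1,1]$ is measurable, with mean $\bar\rho$ and $\int_B(\rho-\bar\rho)^2\ge\kappa|B|$, then some $\Psi\in C_c^\infty(\operatorname{int}B;\R^d)$ satisfies $|D\Psi|\le1$ and $\int_B\rho\dv\Psi\ge c|B|$.
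\end{lemma}

\noindent\textbf{Proof.} By scaling, let $B$ be the unit ball. Bogovski\u{\i}'s theorem \cite[Theorem~III.3.1]{Gal} gives $\Theta\in W^{1,2}_0(B;\R^d)$ with $\dv\Theta=\rho-\bar\rho$ and $\|D\Theta\|_{L^2}\le C$. For $t>0$, the Acerbi--Fusco Lipschitz truncation (see \cite[Section~2]{DMS}) gives a $Ct$-Lipschitz field $\Theta_t$ that vanishes on $\partial B$ and satisfies $|\{\Theta_t\ne\Theta\}|\le Ct^{-2}$. Then $\|D\Theta-D\Theta_t\|_{L^1}\le C/t$, so $\int\rho\dv\Theta_t\ge\kappa|B|/2$ for some $t=t(d,\kappa)$. Extend $\Theta_t$ by zero, shrink its support slightly by a dilation, mollify, and divide by $2Ct$.\hfill$\Box$

\begin{lemma}[small fields with positive divergence]\label{fields}
Let $1<s\le\infty$ and let $g:\R^d\to\R$ be measurable. Let $A$ be a compact set of positive measure, disjoint from $R_{1/s}(g)$, such that $g|_A$ is continuous. Then there exist a compact set $A'\subset A$, constants $c,L>0$ and smooth maps $\Phi_n:\R^d\times\R\to\R^d$ such that
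\[
[\Phi_n]_s\to0,\qquad|D_x\Phi_n|\le L,\qquad\int_{A'}(\dv_x\Phi_n)(x,g(x))\,dx\ge c .
\]
\end{lemma}

\noindent\textbf{Proof.} Assume first that $s<\infty$ and set $\alpha=1/s$.

\medskip\noindent\textit{Case 1: $g$ is $\alpha$-H\"older on a compact set $A'\subset A$ of positive measure.}

Changing $g$ outside $A'$, we may assume that it is $\alpha$-H\"older on $\R^d$. Choose $H\geq1$ such that its oscillation on every dyadic cube $Q$ is at most $Hr_Q^\alpha$. Let $h$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For $\emptyset\ne e\subset\{1,\dots,d\}$, let $h^e(x)=\prod_{i\in e}h(x_i)$ on $[0,1)^d$, and let $h_Q^e$ be this Haar function transported to $Q$ and extended by zero. Denote by $g_Q$ and $a_Q^e$ the means of $g$ and $gh_Q^e$ over $Q$, and set
\[
\Delta_Q:=\sum_ea_Q^eh_Q^e,\qquad b_Q:=r_Q^{-\alpha}\max_e|a_Q^e|\le H,\qquad b_j(x):=b_{Q_j(x)} .
\]
With uniform convergence over the generations, we have
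\begin{equation}\label{haar}
g-g_Q=\sum_{Q'\subset Q}\Delta_{Q'}\ \text{ on }Q,\qquad|\Delta_{Q'}|\le2^db_{Q'}r_{Q'}^\alpha .
\end{equation}

Let $P$ be a dyadic cube of generation $j_0\ge0$ with $|A'\cap P|>|P|/2$, to be specified later. For $n\ge H$ and $x\in P$, let $\tau(x)\le\infty$ be the first $j$ such that $\sum_{j_0\le i<j}b_i(x)\ge n$. The set $\{\tau>j\}$ is a union of cubes of generation $j$. Let $\mathcal T$ be the family of all these cubes, for $j\ge j_0$. Since $b_j\le H\le n$,
\begin{equation}\label{stop}
\sum_{j_0\le j<\tau(x)}b_{j+k}(x)\le(k+2)\,n\qquad(x\in P,\ k\ge0).
\end{equation}
The indicator function of a cube belongs to $W^{\alpha,1}$, so $I_\alpha(\Delta_Q;\R^d)\le Cb_Q|Q|$ by scaling. On $\{\tau=\infty\}$ we have $g=g_P+\sum_{Q\in\mathcal T}\Delta_Q$, and therefore $I_\alpha(g;\{\tau=\infty\})\le Cn|P|$ by \eqref{stop}. The assumption on $A$ now forces $\tau<\infty$ \emph{a.e.}\ on $A'\cap P$. Thus $\sum_{\mathcal T}b_Q|Q|\ge n|A'\cap P|$, and some finite family $\mathcal T'\subset\mathcal T$ satisfies
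\begin{equation}\label{mass}
\sum_{Q\in\mathcal T'}b_Q|Q|\ge\tfrac12\,n|P| .
\end{equation}

Choose $\eta=\eta(d,\alpha)>0$ so small that
\begin{equation}\label{eta}
2^d\sum_{k\ge0}(k+2)\,2^{-k\alpha}\min\{1,2^{kd}\eta\}\le\tfrac14 .
\end{equation}
Take a smooth $\frac12$-periodic function $\theta:\R\to[0,1]$ that vanishes near $0$ and satisfies $(\int_0^1\theta)^d\ge1-\eta$. The function $h^e(x)\prod_{i=1}^d\theta(x_i)$ has integral zero on each line parallel to the $i$-th axis, for $i\in e$. It is therefore the divergence of a field in $C_c^\infty((0,1)^d;\R^d)$. For each $Q$, pick $e$ maximizing $|a_Q^e|$ and a sign with $\pm a_Q^e\ge0$. Rescaling yields $\Psi_Q\in C_c^\infty(\operatorname{int}Q;\R^d)$ such that
\[
|\Psi_Q|\le Cr_Q,\quad|D\Psi_Q|\le C,\quad\dv\Psi_Q=\pm h_Q^e+\varrho_Q,\quad|\varrho_Q|\le1,\quad\int|\varrho_Q|\le\eta|Q| .
\]
Let $\zeta$ be smooth, supported in $[-3H,3H]$, with $\zeta(t)=t$ for $|t|\le2H$. Define
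\[
\Phi_n(x,y):=\frac1n\sum_{Q\in\mathcal T'}\Psi_Q(x)\,\zeta\Bigl(\frac{y-g_Q}{r_Q^\alpha}\Bigr).
\]
We check the three required properties in turn.

For fixed $x\in P$, write $n\Phi_n(x,\cdot)=\sum_{j\ge j_0}u_j$, where $u_j$ is the term of $Q_j(x)$ (possibly zero). Its derivatives satisfy $|u_j^{(i)}|\le C_i2^{j(i-s)\alpha}$, which is summable for $i<s$. If $s=k+\beta$ with $0<\beta<1$, then
\[
\sum_j|u_j^{(k)}(y)-u_j^{(k)}(y')|\le C\sum_j\min\{2^{-j\beta\alpha},2^{j(1-\beta)\alpha}|y-y'|\}\le C|y-y'|^\beta .
\]
If $s\ge2$ is an integer, then $u_j^{(s)}(y)\ne0$ implies $H\le2^{j\alpha}|y-g(x)|\le4H$, which holds for a bounded number of indices $j$. In both cases $[\Phi_n]_s\le C/n$.

Next, $\sum_j|\zeta(2^{j\alpha}t)|$ is bounded uniformly in $t$. Using \eqref{haar} and \eqref{stop},
\begin{align*}
|D_x\Phi_n(x,y)|&\le\frac Cn\sum_{j_0\le j<\tau(x)}\Bigl(\bigl|\zeta\bigl(2^{j\alpha}(y-g(x))\bigr)\bigr|+2^{j\alpha}|g(x)-g_{Q_j(x)}|\Bigr)\\
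&\le C+C\sum_{k\ge0}(k+2)2^{-k\alpha}=:L ,
\end{align*}
where $L$ depends neither on $n$ nor on $P$.

Finally, when $y=g(x)$ and $x\in Q$, the argument of $\zeta$ lies in $[-H,H]$. Hence
\[
n\int_P(\dv_x\Phi_n)(x,g(x))\,dx=\sum_{Q\in\mathcal T'}b_Q|Q|+\sum_{Q\in\mathcal T'}r_Q^{-\alpha}\int_Q(g-g_Q)\varrho_Q .
\]
If $Q'\subset Q$ lies $k$ generations below $Q$, then
\[
r_Q^{-\alpha}\int|\Delta_{Q'}\varrho_Q|\le2^d\,2^{-k\alpha}\min\{1,2^{kd}\eta\}\,b_{Q'}|Q'| .
\]
For fixed $k$, the sum of $b_{Q'}|Q'|$ over these pairs is at most $(k+2)n|P|$, by \eqref{stop}. By \eqref{haar} and \eqref{eta}, the second sum above is thus at most $n|P|/4$ in absolute value. In view of \eqref{mass}, the integral over $P$ is at least $|P|/4$. By the density theorem we may choose $P$ with $dL\,|P\setminus A'|\le|P|/8$. The integral over $A'$ is then at least $|P|/8$.

\medskip\noindent\textit{Case 2: $g$ is $\alpha$-H\"older on no compact subset of $A$ of positive measure.}

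Let $\delta=2^{-d-2}$ and fix $n$. Call a ball $B$ of radius $r$ \emph{spread} if
\[
|\{x\in B:\ |g(x)-z|>nr^\alpha\}|\ge\delta|B|\quad\text{for all }z\in\R .
\]
We claim that \emph{a.e.}\ point of $A$ is the center of arbitrarily small spread balls. For each ball $B$ that is not spread, let $z_B$ violate the inequality. If two such balls have radii at most $r$ and their intersection contains a ball of radius $r/2$, then the two exceptional sets cannot cover this intersection, so $|z_B-z_{B'}|\le2nr^\alpha$. Let $E_k$ be the set of points $x\in A$ of approximate continuity of $g$ for which no $B_r(x)$ with $r\le1/k$ is spread. For $x\in E_k$ we have $z_{B_r(x)}\to g(x)$ as $r\to0$. Halving the radius repeatedly gives $|z_{B_r(x)}-g(x)|\le Cnr^\alpha$ for $r\le1/k$. Comparing $B_r(x)$ and $B_r(x')$ with $r=|x-x'|$, we see that $g$ is $\alpha$-H\"older on $E_k$. By continuity of $g|_A$ the same holds on the closure of $E_k$, which is therefore null. This proves the claim.

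By Vitali theorem, there is a finite disjoint family of spread balls, centered in $A$, with radii at most $1/n$ and total measure at least $|A|/2$. Let $B$ be one of them, of radius $r$, and set $\lambda=nr^\alpha$. The pairs $(x,x')\in B\times B$ with $|g(x)-g(x')|>\lambda$ have measure at least $\delta|B|^2$. Moreover,
\[
\int_0^1|e^{i\xi t}-1|^2\,d\xi=2-\frac{2\sin t}t\ge2-2\sin1>0\qquad(|t|\ge1).
\]
Averaging over $\xi\in[0,1]$, we find a function $\phi_B(y)$, equal to $\cos(\xi y/\lambda)$ or $\sin(\xi y/\lambda)$, such that $\rho=\phi_B\circ g$ satisfies the hypothesis of Lemma~\ref{div} with $\kappa=\kappa(d)$. Let $\Psi_B$ be the resulting field and define
\[
\Phi_n(x,y):=\sum_B\Psi_B(x)\,\phi_B(y).
\]
Then $|D_x\Phi_n|\le1$. Since $|\Psi_B|\le r$ and $\|\phi_B\|_s\le C_s(1+\lambda^{-s})$, we have $[\Phi_n]_s\le C_s(n^{-1}+n^{-s})$. As $A$ is compact, the part of the balls lying outside $A$ has measure tending to $0$. Thus, for large $n$, the required integral over $A'=A$ is at least $c(d)|A|$.

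\medskip

If $s=\infty$, then $g$ is not H\"older, with any exponent, on any subset of $A$ of positive measure. Case~2 applies for every finite $s$, with $L=1$ and the same lower bound $c(d)|A|$. A diagonal sequence completes the proof.\hfill$\Box$

\begin{proposition}[converse for real functions]\label{scalar-}
Let $1<s\le\infty$ and let $g:\R^d\to\R^m$ be measurable. There is a Lipschitz function $f:\R^d\times\R^m\to\R$, of class $C^s$ in $y$ and with $[f]_s<\infty$, such that $f(\cdot,g(x))$ oscillates at $x$ for a.e.\ $x\notin R_{1/s}(g)$.
\end{proposition}

\noindent\textbf{Proof.} Set $s_k=s$ if $s<\infty$ and $s_k=k+1$ otherwise.

\smallskip

\textit{Claim.} Every set of positive measure disjoint from $R_{1/s}(g)$ contains a compact set $K$, with $|K|>0$, for which some $f$ with the stated regularity is smooth outside $K\times\R^m$ and $f(\cdot,g(x))$ oscillates at every $x\in K$.

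\smallskip\noindent By \eqref{comp} we may work with one component of $g$, so let $m=1$. By Lusin theorem, the given set contains a set $A$ as in Lemma~\ref{fields}. Write $Tf(x):=(\nabla_xf)(x,g(x))$. A subsequence of $(D_x\Phi_n)(\cdot,g(\cdot))$ converges weakly in $L^2(A')$, and the limit is not zero. A suitable component $f_n$ of $\Phi_n$ thus satisfies
\[
[f_n]_s\to0,\qquad|\nabla_xf_n|\le L,\qquad Tf_n\rightharpoonup w\ne0 .
\]
Taking convex combinations of tails (Mazur lemma) and then a subsequence, we may assume that $Tf_n\to w$ \emph{a.e.}\ on $A'$. By Egorov theorem, the convergence is uniform on a compact set $K\subset\{w\ne0\}$ of positive measure. The graph $\Gamma$ of $g|_K$ is compact.

Starting from $S_0=0$ and $t_0=1$, we construct
\[
S_k=S_{k-1}+(-1)^{k-1}\chi_kf_{n_k}\in C_c^\infty(\R^d\times\R),\quad\text{with }|TS_k|\le L+1\text{ on }K .
\]
Let $\chi_k$ be a smooth function with values in $[0,1]$, equal to $1$ near $\Gamma$, whose support lies within distance $1/k$ of $\Gamma$ and in the open set $\{|\nabla_xS_{k-1}|<L+2\}$. Take $n_k$ so large that
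\[
[\chi_kf_{n_k}]_{s_k}\le2^{-k}t_{k-1},\qquad|\nabla_x(\chi_kf_{n_k})|\le L+1,\qquad\sup_K|Tf_{n_k}-w|\le2^{-k}.
\]
Then choose $0<t_k\le t_{k-1}/2$ with $t_k\|D_x^2S_k\|_\infty\le1/k$. On $K$, set $z_k:=\sum_{i\le k}(-1)^{i-1}(Tf_{n_i}-w)$. We have $|z_k|\le1$, and $z_k$ converges to some $z$. Moreover, $TS_k=z_k$ for even $k$ and $TS_k=z_k+w$ for odd $k$. In particular, the induction continues.

On the support of $\chi_k$ we have $|\nabla_xS_k|\le2L+3$, and elsewhere $\nabla_xS_k=\nabla_xS_{k-1}$. So this bound holds everywhere, for all $k$. The limit $f=\lim S_k$ has the stated regularity, and the sum defining it is locally finite outside $\Gamma$. Since $\|f-S_k\|_\infty\le2^{-k}t_k$, for $x\in K$ and $u\in\R^d$ we get
\[
\Bigl|\frac{f(x+t_ku,g(x))-f(x,g(x))}{t_k}-\langle TS_k(x),u\rangle\Bigr|\le2^{1-k}+\frac{|u|^2}k .
\]
Thus $f(\cdot,g(x))$ oscillates at $x$, with vectors $z(x)$ and $z(x)+w(x)$. The claim is proved.

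\smallskip

A maximal disjoint family $(K_i)$ of sets given by the claim is countable and covers almost all of $\R^d\setminus R_{1/s}(g)$. Multiply the corresponding functions $f^i$ by positive constants so that $[f^i]_{s_i}+\operatorname{Lip}(f^i)\le2^{-i}$, and set $f=\sum_if^i$. Let $x\in K_i$. For $k\ne i$, the function $f^k(\cdot,g(x))$ is differentiable at $x$. So is the sum over $k\ne i$, because the Lipschitz constants are summable. Hence $f(\cdot,g(x))$ oscillates at $x$.\hfill$\Box$

\medskip

We can now prove the main result.

\begin{theorem}[exact Rademacher theorem for a moving direction]\label{main}
Let $\ell\ge2$, $2\le s\le\infty$, and let $p:\R^d\to S^{\ell-1}$ be measurable.

\noindent{\rm(i).} Every locally Lipschitz map $F:\R^d\rightrightarrows\R^\ell$ whose values are $C^s_+$ convex bodies is differentiable at $(x,Y(x,p(x)))$ for a.e.\ $x\in R_{1/s}(p)$.

\noindent{\rm(ii).} There is a Lipschitz map $F:\R^d\rightrightarrows\R^\ell$ whose values are $C^s_+$ convex bodies and which is not differentiable at $(x,Y(x,p(x)))$ for a.e.\ $x\notin R_{1/s}(p)$.

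\noindent Both assertions also hold with the radial point $Z(x,p(x))$ in place of $Y(x,p(x))$, for maps whose values contain the origin in their interior.
\end{theorem}

\noindent\textbf{Proof.} (i). Apply Proposition~\ref{scalar+} to $\sigma$ and $g=p$, and then Lemma~\ref{red}(ii). For the radial point, apply it to $\gamma$ and use Lemma~\ref{red}(i), noting that $\gamma(\cdot,Z(x,p(x)))$ is a positive multiple of $\gamma(\cdot,p(x))$.

(ii). Let $f$ be given by Proposition~\ref{scalar-} for $g=p$, and set
\[
h(x,q):=|q|\bigl(1+\varepsilon f(x,q/|q|)\bigr).
\]
Since $[f]_2<\infty$, for small $\varepsilon>0$ each $h(x,\cdot)$ is the support function of a $C^s_+$ body $F(x)$. This map is Lipschitz, because the Hausdorff distance is the uniform distance of the support functions on the sphere. For \emph{a.e.}\ $x\notin R_{1/s}(p)$, the function $\sigma(\cdot,p(x))$ oscillates at $x$, so the cone in Lemma~\ref{red}(ii) is not convex. For the radial point, take the polar bodies. Their gauge is $h$ and their radial function $1/h$ is Lipschitz in $x$ on the sphere. Lemma~\ref{red}(i) gives the conclusion.\hfill$\Box$

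\begin{corollary}[sharpness]
Let $d\ge1$ and $\ell\ge2$.

\noindent{\rm(i).} For $2\le s<\infty$, there are a Lipschitz map $F:\R^d\rightrightarrows\R^\ell$ with $C^s_+$ values and a $\frac1s$-H\"older selection $g$ such that $F$ is not differentiable at $(x,g(x))$ for a.e.\ $x$.

\noindent{\rm(ii).} The same failure occurs for a Lipschitz map with $C^\infty_+$ values and a continuous selection. This map can be chosen so that
\[
\sup_{|q|=1}|Y(x,q)-Y(x',q)|\le C_\beta|x-x'|^\beta\quad\text{for every }\beta\in(0,1).
\]
\end{corollary}

\noindent\textbf{Proof.} Let $0<a\le\frac1{20}$, let $\lambda_n>0$ satisfy $a\lambda_{n+1}\ge20\lambda_n$, and set
\[
W(t):=\sum_{n\ge1}a^n\dist(\lambda_nt,\mathbb Z),\qquad p(x):=(\cos W(x_1),\sin W(x_1),0,\dots,0).
\]
Since $0\le W\le1$, the increments of $p$ and $W$ are comparable. Let $t$ and $t'$ lie in the first and last quarters of an interval of the grid $(2\lambda_n)^{-1}\mathbb Z$. Between them, the $n$-th term varies by at least $a^n/4$. The earlier terms vary by at most $a^n/38$ in total, and so do the later ones. Thus $|W(t)-W(t')|\ge a^n/6$. For every $x$ and $n$ we therefore have $|p(x')-p(x)|\ge ca^n$ for $x'$ in a fixed proportion of $B_{1/\lambda_n}(x)$. At a density point $x$ of a measurable set $E$, this gives
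\[
\int_{E\cap B_{1/\lambda_n}(x)}\frac{|p(x')-p(x)|}{|x'-x|^{d+\alpha}}\,dx'\ge c\,a^n\lambda_n^\alpha\quad\text{for large }n .
\]
If $a^n\lambda_n^\alpha\not\to0$, the integral over $E$ diverges at every such $x$, and $R_\alpha(p)$ is null.

For (i), take $\lambda_n=a^{-ns}$. Then $R_{1/s}(p)$ is null, and $p$ is $\frac1s$-H\"older because $\sum_na^n\min\{1,\lambda_nr\}\le Cr^{1/s}$. Use the radial version of Theorem~\ref{main}(ii), whose selection $g(x)=p(x)/h(x,p(x))$ is also $\frac1s$-H\"older.

For (ii), take $\lambda_n=a^{-n^2}$. Then $p$ is continuous and $R_0(p)$ is null. Use Theorem~\ref{main}(ii) with $s=\infty$ and $g(x)=Y(x,p(x))$. Since $Y=\nabla_qh$, the continuity of $g$ and the last estimate follow from \eqref{interp}, applied to $f(x,\cdot)-f(x',\cdot)$ with $s$ arbitrarily large.\hfill$\Box$

\begin{remark}
For real-valued functions, Propositions~\ref{scalar+} and~\ref{scalar-} match for every $s>1$. The counterexamples require $s\ge2$ only so that a small perturbation of the ball stays convex. For $1<s<2$, Theorem~\ref{pos} holds, but we have not determined whether convexity of the values allows a set larger than $R_{1/s}$.
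\end{remark}

\end{document}
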